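# When Are Multivariate Nonnegative Quadratic Mappings LMI Representable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cone of bi-quadratic forms that are nonnegative on $D\times\Delta$, where $D$ and $\Delta$ are closed unions of lines through the origin, each containing infinitely many such lines. We determine exactly when this cone can be represented by linear matrix inequalities (LMIs), with auxiliary variables allowed. The classification answers a question of Luo, Sturm and Zhang: general $2\times2$ robust quadratic matrix inequalities over a ball of dimension at least two have no LMI representation of any size. We also treat arbitrary conic orders. The quadratic mappings that send such a ball into a given closed convex cone form an LMI representable set if and only if that cone is polyhedral.

**Keywords:** Linear Matrix Inequalities, Bi-Quadratic Forms, S-Lemma, Spectrahedral Shadows.

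**AMS subject classification:** 90C22, 14P10.

## 1 Introduction

Let $\mathcal C$ be a closed convex cone and let $f$ be a quadratic mapping. Requiring $f(x)\in\mathcal C$ for all $x$ in a domain imposes infinitely many convex constraints on the coefficients of $f$. In robust optimization one wants to replace them by finitely many linear matrix inequalities. We call a set *LMI representable* if it is a projection of the solution set of a finite LMI system. There is no restriction on the size of the system or on its real coefficients.

For scalar functions on a ball, the S-lemma gives such a representation, and Sturm and Zhang [17] handled several further domains. Luo, Sturm and Zhang [12] turned to matrix-valued mappings. They introduced the cone $\mathcal C_+(D,\Delta)$ of bi-quadratic forms that are nonnegative on $D\times\Delta$. They represented it when one factor is a whole space and the other is the homogenization of a line, a half-line or an interval [12, Theorems 4.4–4.6]. This gave an LMI for $2\times2$ quadratic matrix inequalities (QMIs) over a ball, provided that there are no linear terms. They asked whether that proviso can be removed, that is, whether $\mathcal C_+(\mathbb R^2,\mathrm{SOC}(m))$ is LMI representable.

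Later, Hildebrand [10] represented the affine mappings from a ball into a second order cone, and Scheiderer [15] represented closed convex hulls of semialgebraic curves. Scheiderer [16] also found the first convex semialgebraic sets with no LMI representation. Further criteria are due to Fawzi [7] and to Bodirsky, Kummer and Thom [2]; see also [6] for operator systems and [13] for co-positivity over symmetric cones. Together with Choi's example [4], these methods exclude general $3\times3$ QMIs in two variables. That route is closed for $2\times2$ QMIs, since those that hold on the whole space are sums of squares.

In this paper we decide the representability of $\mathcal C_+(D,\Delta)$ for all closed unions $D,\Delta$ of infinitely many lines through the origin. Call such a set *flat* if it is a finite union of linear subspaces, and *thin* if it is semialgebraic of dimension at most two. Theorem 4.3 shows that a representation exists if and only if each of the two sets is the union of a flat and a thin one, at least one is flat, and at least one is thin. If one set consists of finitely many lines, the problem is a finite system of scalar inequalities, which we do not classify. Theorem 4.5 shows that over a domain that is not such a union, no nonpolyhedral conic order admits a representation. Either theorem answers the question of [12] in the negative.

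Section 2 introduces a limit operation that preserves representability. Section 3 gives three basic obstructions, and Section 4 proves the two main theorems. Section 5 applies them to the robust QMIs of [12].

We write $\mathcal S^n_+$ for the cone of positive semidefinite matrices, $\bullet$ for the trace inner product, and $\mathrm{SOC}(m)$ for the second order cone in $\mathbb R^m$. The dual of a cone $\mathcal A$ is $\mathcal A^*$, and the adjoint of a linear map $S$ is $S^*$. We put $H_1=\mathbb R_+$ and $H_2=\mathbb R\times\mathbb R_+$. Standard facts on semialgebraic sets are taken from [1].

## 2 Cones of Mappings and Their Limit Sections

A *double cone* is a nonempty closed set that is invariant under multiplication by all real scalars. Let $\mathcal C_+(D)$ be the cone of quadratic forms that are nonnegative on $D$. Neither $\mathcal C_+(D)$ nor $\mathcal C_+(D,\Delta)$ changes if the domains are replaced by the double cones they generate.

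As in [12], $\mathcal{FC}_+(E)$ and $\mathcal{FC}_+(E,\Delta)$ denote the versions that are nonhomogeneous in $x\in E$. They are identified with $\mathcal C_+(\hat E)$ and $\mathcal C_+(\hat E,\Delta)$, where $\hat E$ is the double cone generated by $\{1\}\times E$.

For closed convex cones $\mathcal A\subseteq V$ and $\mathcal B\subseteq W$ in finite-dimensional spaces, let
$$\mathcal A\boxtimes\mathcal B=\{f\in V\otimes W\mid(\alpha\otimes\beta)(f)\ge0\text{ for all }\alpha\in\mathcal A^*,\ \beta\in\mathcal B^*\}$$
be their maximal tensor product. Point evaluations generate $\mathcal C_+(D)^*$ as a closed convex cone. Hence $\mathcal C_+(D)\boxtimes\mathcal C$ consists of the homogeneous quadratic mappings with $f(D)\subseteq\mathcal C$, and
$$\mathcal C_+(D,\Delta)=\mathcal C_+(D)\boxtimes\mathcal C_+(\Delta).$$
LMI representable sets are semialgebraic, and they are closed under finite intersections and linear preimages.

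**Lemma 2.1.** *If $\mathcal A\boxtimes\mathcal B$ is LMI representable and $\mathcal B$ is not a subspace, then $\mathcal A$ is LMI representable. If $D$ is a double cone and $\mathcal C_+(D)$ is LMI representable, then $D$ is semialgebraic.*

**Proof.** For $b\in\mathcal B\setminus(-\mathcal B)$ we have $\mathcal A=\{a\mid a\otimes b\in\mathcal A\boxtimes\mathcal B\}$. If a unit vector $z$ lies outside $D$, then for some $c<1$ the form $c\|x\|^2-(z^Tx)^2$ is nonnegative on $D$ and negative at $z$. Thus $D=\{x\mid q(x)\ge0\text{ for all }q\in\mathcal C_+(D)\}$, which is semialgebraic. **Q.E.D.**

The next lemma is the factorization theorem of Gouveia, Parrilo and Thomas [9], in the semialgebraic form used in [7, 16].

**Lemma 2.2.** *Let $\mathcal A$ be an LMI representable closed convex cone. There is a semialgebraic map $\Phi:\mathcal A^*\to\mathbb R^N$ such that every $a\in\mathcal A$ has a matrix $G\succeq0$ with*
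$$\alpha(a)=\Phi(\alpha)^TG\,\Phi(\alpha)\quad\text{for all }\alpha\in\mathcal A^*.$$

**Proof.** Write $\mathcal A=\{\pi(\xi)\mid L(\xi)\succeq0\}$ with $\pi$ and $L$ affine. Restrict to the affine hull of the feasible set, and compress $L$ to its range at a relative interior point. The LMI is then strictly feasible.

For $\alpha\in\mathcal A^*$, semidefinite duality gives $R$ and $c\ge0$ with $\alpha(\pi(\xi))=L(\xi)\bullet RR^T+c$ for all $\xi$. After appending a diagonal entry $1$ to $L$, we can take $c=0$. Choose $R$ semialgebraically in $\alpha$, and put $\Phi=\operatorname{vec}R$ and $G=I\otimes L(\xi)$. **Q.E.D.**

**Lemma 2.3.** *Let $\Phi:\Omega\to\mathbb R^N$ have linearly independent components, and let $G_j\succeq0$. Suppose that for each $\omega\in\Omega$, vectors $\Phi_j(\omega)$ are given for large $j$, with $\Phi_j(\omega)\to\Phi(\omega)$ and $\Phi_j(\omega)^TG_j\Phi_j(\omega)\to h(\omega)$. Then $h=\Phi^TG\Phi$ for some $G\succeq0$.*

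**Proof.** Choose $\omega_1,\dots,\omega_N$ such that $B=[\Phi(\omega_1),\dots,\Phi(\omega_N)]$ is invertible, and form $B_j$ from $\Phi_j$ in the same way. Since $B_j\to B$ and $\operatorname{tr}(B_j^TG_jB_j)$ is bounded, the $G_j$ are bounded. Take a cluster point. **Q.E.D.**

Let $\mathcal A'$ and $\mathcal A$ be closed convex cones. We call $\mathcal A'$ a *limit section* of $\mathcal A$, and write $\mathcal A'\lhd\mathcal A$, if for every finite set $F\subset(\mathcal A')^*$ and every $\delta>0$ there is a linear map $S$ with
$$S\mathcal A'\subseteq\mathcal A,\qquad\operatorname{dist}(\alpha,S^*\mathcal A^*)<\delta\quad\text{for all }\alpha\in F.$$
It suffices to test finite subsets of a set that generates $(\mathcal A')^*$ as a closed convex cone. The relation is transitive, by composition of maps. Linear preimages are limit sections, since $(S^{-1}\mathcal A)^*=\operatorname{cl}S^*\mathcal A^*$.

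Part (ii) below is a form of the lower semicontinuity of positive semidefinite rank; compare [3, 8].

**Proposition 2.4.** *Let $\mathcal A'\lhd\mathcal A$.*

*(i) If $\mathcal B'\lhd\mathcal B$, then $\mathcal A'\boxtimes\mathcal B'\lhd\mathcal A\boxtimes\mathcal B$.*

*(ii) If $\mathcal A$ is LMI representable, then so is $\mathcal A'$.*

**Proof.** For (i), take maps $S$ and $T$ for the two factors. Since $S^*\mathcal A^*\subseteq(\mathcal A')^*$ and $T^*\mathcal B^*\subseteq(\mathcal B')^*$, the map $S\otimes T$ sends $\mathcal A'\boxtimes\mathcal B'$ into $\mathcal A\boxtimes\mathcal B$. The generators $\alpha\otimes\beta$ of the dual cone are approximated factor by factor.

For (ii), let $\alpha_1,\alpha_2,\dots$ be dense in the intersection of $(\mathcal A')^*$ with the unit ball. For each $j$ choose $S_j$ with $S_j\mathcal A'\subseteq\mathcal A$, and $\alpha_{ij}\in\mathcal A^*$ with $\|S_j^*\alpha_{ij}-\alpha_i\|<1/j$ for $i\le j$. Put $\phi_{ij}=\Phi(\alpha_{ij})$, with $\Phi$ from Lemma 2.2. Every $a\in\mathcal A'$ has matrices $G_j\succeq0$ with
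$$(S_j^*\alpha_{ij})(a)=\phi_{ij}^TG_j\phi_{ij}\quad(i\le j).\tag{1}$$

Fix $j$. Among $\phi_{1j},\dots,\phi_{jj}$ choose a basis of their span of maximal volume, and change coordinates so that it becomes $e_1,\dots,e_r$. By Cramer's rule, all entries of the $\phi_{ij}$ now lie in $[-1,1]$. We may set the rows and columns of $G_j$ beyond the $r$-th to zero. By (1), its diagonal entries are then at most $2\|a\|$.

Pass to a subsequence, independent of $a$, along which $\phi_{ij}\to\phi_i$ for every $i$. A cluster point $G\succeq0$ of the $G_j$ satisfies
$$\alpha_i(a)=\phi_i^TG\phi_i\quad\text{for all }i.\tag{2}$$
Conversely, (2) with $G\succeq0$ implies $a\in\mathcal A'$. The equations (2) are linear in $(a,G)$, so finitely many of them imply the rest. This is an LMI representation of $\mathcal A'$. **Q.E.D.**

## 3 Three Basic Quadratic Matrix Inequalities

We use two necessary conditions for representability. The first follows from [2, Theorem 3.15], applied to the support $\{0,2,4\}^2$.

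**Proposition 3.1** (Bodirsky, Kummer and Thom). *Consider the polynomials $h(s,t)$ of degree at most two in each variable that are nonnegative on $\mathbb R^2_+$. If they form an LMI representable cone, then there is one integer $d\ge1$ such that $h(s^d,t^d)$ is a sum of squares of polynomials for all of them.*

The second adapts the rescaling argument of Scheiderer [16] and Fawzi [7] to a boundary point of a half-space.

**Proposition 3.2.** *Let $V$ be a finite-dimensional space of polynomials in $(z,v)\in\mathbb R^l\times\mathbb R$, invariant under the substitutions $(z,v)\mapsto((z-z_0)/\epsilon,\,v/\epsilon)$ for $z_0\in\mathbb R^l$ and $\epsilon>0$. Let $\mathcal P$ be the cone of its members that are nonnegative for $v\ge0$. If $\mathcal P$ is LMI representable, then there is $d\ge1$ such that $h(z,s^d)$ is a sum of squares of polynomials for every $h\in\mathcal P$.*

**Proof.** Apply Lemma 2.2 to point evaluations. It gives semialgebraic functions $\phi_1,\dots,\phi_N$ on $\{v>0\}$ such that every $h\in\mathcal P$ is a sum of squares of elements of their span.

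There is a nonzero polynomial $R(z,v)$ such that, wherever $R\ne0$, each $\phi_i$ is continuous and satisfies a polynomial equation $P_i(z,v,\phi_i)=0$. We may take $P_i$ squarefree and of positive degree in its last variable, and we may assume that its leading coefficient and discriminant divide $R$. Write $R=v^jR_0$ with $R_0(z,0)\not\equiv0$. After a translation in $z$, which preserves $\mathcal P$, we have $R_0(0,0)\ne0$.

Take a small complex polydisc about the origin and remove $\{v=0\}$. This set has fundamental group $\mathbb Z$, and the roots of each $P_i$ form a finite unramified covering of it. For a suitable $d$, the substitution $v=s^d$ therefore makes all roots single-valued and holomorphic for $s\ne0$. They are $O(|s|^{-e})$ for some integer $e\ge0$, because the leading coefficients divide $R$. After multiplication by $s^e$ they extend holomorphically across $s=0$.

By continuity and connectedness, $\phi_i(z,s^d)$ agrees with one of these roots for small real $z$ and small $s>0$. Thus the functions $s^e\phi_i(z,s^d)$ are given by convergent real power series.

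Give each coordinate of $z$ weight $d$, and give $s$ weight $1$. Choose a basis $\psi_i$ of the span of these series that is adapted to the filtration by lowest weight. The lowest-weight parts $p_i$, of weights $\nu_i$, are then linearly independent polynomials. Moreover,
$$\Psi_{\epsilon,i}(z,s):=\epsilon^{-\nu_i}\psi_i(\epsilon^dz,\epsilon s)\to p_i(z,s)\quad\text{as }\epsilon\downarrow0.$$

Let $h\in\mathcal P$. Then $h(z/\epsilon^d,v/\epsilon^d)\in\mathcal P$. Evaluating its sum of squares representation at $(\epsilon^dz,\epsilon^ds^d)$ gives $G_\epsilon\succeq0$ with
$$s^{2e}h(z,s^d)=\Psi_\epsilon(z,s)^TG_\epsilon\Psi_\epsilon(z,s).$$
At each point with $s>0$ this holds for all small $\epsilon$. By Lemma 2.3, $s^{2e}h(z,s^d)$ is a sum of squares of polynomials. Each of them is divisible by $s^e$, since the lowest powers of $s$ cannot cancel. **Q.E.D.**

The first obstruction concerns $2\times2$ QMIs over a half-plane.

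**Theorem 3.3.** *The cone $\mathcal{FC}_+(H_2)\boxtimes\mathcal{FC}_+(\mathbb R)$ is not LMI representable.*

**Proof.** Consider
$$F(u,v)=\begin{bmatrix}1+u^2+v^2&u(2+v)\\u(2+v)&1+u^2+2v\end{bmatrix},\qquad\det F=(1+v-u^2)^2+2v^3.$$
Since $F\succeq0$ for $v\ge0$, the polynomial $h(u,v,t)=F_{11}+2F_{12}t+F_{22}t^2$ lies in the cone. For $v$ near zero define two analytic curves by
$$u_\pm(v)=\pm\sqrt{1+v},\qquad t_\pm(v)=-u_\pm(v)\,\frac{2+v}{2+3v}.$$
On these curves $t=-F_{12}/F_{22}$, so
$$h(u_\pm(v),v,t_\pm(v))=\frac{\det F}{F_{22}}=\frac{2v^3}{2+3v}.\tag{3}$$

Suppose that the cone is representable. Proposition 3.2, with $z=(u,t)$, writes $h(u,s^d,t)$ as a sum of squares $g^2$. Compare highest degrees in $t$, and highest weights when $u,s,t$ have weights $d,1,0$. This shows that each $g$ has the form
$$g=a(t)u+\sum_{j=0}^db_j(t)s^j,$$
with $a$ and the $b_j$ affine. By (3), $g=O(s^{3d/2})$ along both curves as $s\downarrow0$, where $v=s^d$.

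Assume that $b_j\ne0$ for some $0<j<d$, and take the least such $j$. Along either curve, $a(t)u+b_0(t)+b_d(t)s^d$ is a power series in $s^d$. The coefficient of $s^j$ in $g$ is therefore $b_j(t_\pm(0))=b_j(\mp1)$. Both values must vanish. As $b_j$ is affine, $b_j=0$, contrary to assumption.

Every $g$ is thus a polynomial in $u,s^d,t$, and $h(u,v,t)$ itself is a sum of squares. But (3) is negative for small $v<0$. **Q.E.D.**

The second obstruction concerns $2\times2$ co-positivity over a half-line. By [12, Theorem 4.5], enlarging either half-line below to a line gives a representable cone. The proof rules out a uniform exponent by a limit argument, in the spirit of Reznick [14].

**Theorem 3.4.** *The cone $\mathcal{FC}_+(H_1)\boxtimes\mathcal{FC}_+(H_1)$ is not LMI representable.*

**Proof.** For $\lambda>0$ put
$$h_\lambda(s,t)=\lambda^{-2}(s+t-st+\lambda)^2+st-1.$$
This is nonnegative on $\mathbb R^2_+$. For $st\ge1$ that is clear. For $st\le1$ we have $s+t\ge2\sqrt{st}\ge st$, so the first term is at least $1$.

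Suppose that the cone is representable, and take $d$ from Proposition 3.1. Then $h_\lambda(s^d,t^d)$ is a sum of squares of polynomials of degree at most $d$ in each variable. For $\lambda\ge0$ let
$$W_\lambda=s^d+t^d-s^dt^d+\lambda,\qquad t_\lambda(s)=\Big(\frac{s^d+\lambda}{s^d-1}\Big)^{1/d}\quad(s>1),$$
so that $W_\lambda(s,t_\lambda(s))=0$. Let $\mu$ be the vector of monomials $s^it^j$ with $0\le i,j\le d$ and $(i,j)\ne(d,d)$. Remove the monomial $s^dt^d$ from each squared polynomial by adding a scalar multiple of $W_\lambda$. We obtain $G_\lambda\succeq0$ with
$$s^dt^d-1=\mu^TG_\lambda\mu\quad\text{on the arc }t=t_\lambda(s).\tag{4}$$

The polynomial $W_0=(1-s^d)t^d+s^d$ is irreducible. Indeed, it is primitive as a polynomial in $t$, and its reversal satisfies Eisenstein's criterion at $s-1$. By Bézout's theorem, any polynomial vanishing on the arc $t=t_0(s)$ is a multiple of $W_0$. No nonzero combination of the components of $\mu$ is such a multiple, so they are linearly independent on that arc.

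Let $\lambda\downarrow0$. By Lemma 2.3, (4) also holds for $\lambda=0$, with some $G_0\succeq0$. Hence $W_0$ divides $s^dt^d-1-\mu^TG_0\mu$. Since $W_0(0,0)=0$, we get $-1=\mu(0,0)^TG_0\mu(0,0)\ge0$, a contradiction. **Q.E.D.**

The third obstruction is a direct consequence of known results, namely [4] and [7, Theorem 3].

**Proposition 3.5.** *The cone $\mathcal{FC}_+(\mathbb R^2)\boxtimes\mathcal{FC}_+(\mathbb R^2)$ is not LMI representable.*

**Proof.** Otherwise Proposition 3.2, applied to polynomials independent of $v$, makes every member a sum of squares. The squared polynomials have degree at most one in each pair of variables. After homogenization, every nonnegative bi-quadratic form in $3+3$ variables would be a sum of squares of bilinear forms. Choi [4] showed that this is false. **Q.E.D.**

## 4 General Domains and General Conic Orders

A double cone is *flat* if it is a finite union of linear subspaces, and *thin* if it is semialgebraic of dimension at most two. It is *split* if it is the union of a flat and a thin double cone.

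We begin with the construction needed for sufficiency. Its scalar case is Scheiderer's theorem [15]. The proof uses Hermite's trace form. It also uses the classical fact that a univariate symmetric matrix polynomial is positive semidefinite on $\mathbb R$ exactly when it equals $P^TP$ for a rectangular matrix polynomial $P$; see [5]. For bounded degree this is an LMI condition on a Gram matrix.

**Proposition 4.1.** *If $D$ is thin and $\Delta$ is flat, then $\mathcal C_+(D,\Delta)$ is LMI representable.*

**Proof.** Treat separately each subspace making up $\Delta$ and each slice $D\cap\{x_i=1\}$. It then suffices to represent the quadratic matrix functions $Q$ that are positive semidefinite on a semialgebraic set $E$ of dimension at most one.

Normalize the Zariski closure of $E$. This writes $E$ as a finite union of points and sets $\rho(\Gamma)$. Here $\Gamma$ is an open arc of real points on a smooth, projective, geometrically irreducible real curve $C$, and $\rho$ is a rational map that is regular on $\Gamma$. A point contributes one LMI, so consider one arc.

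Fix $p_1\in\operatorname{cl}\Gamma$ and a side of $p_1$ on which $\Gamma$ lies. Choose $p_2,\dots,p_N\in\Gamma$ so that all $N$ points are distinct and $N$ exceeds twice the genus of $C$. By the Riemann–Roch theorem, the divisor $\sum p_i$ has no base points. Hence some real rational function has exactly this pole divisor. Its reciprocal $\theta$ has degree $N$ and simple zeros at the $p_i$. Choose its sign so that $\theta>0$ on the given side of $p_1$.

For small $\delta>0$ and $0<\tau\le\delta$, the whole complex fibre $\theta^{-1}(\tau)$ consists of $N$ distinct real points $p_i(\tau)\in\Gamma$. Let the column $b$ list a basis of the field $\mathbb R(C)$ over $\mathbb R(\theta)$. Taking the field trace entrywise, put
$$T_Q=\operatorname{Tr}\big(bb^T\otimes(Q\circ\rho)\big).$$
This is a matrix of rational functions of $\theta$, and it is linear in $Q$.

Decrease $\delta$ so that, for $0<\tau\le\delta$, the vector $b$ has no pole on the fibre and the discriminant $\det\operatorname{Tr}(bb^T)$ is nonzero at $\tau$. Then the vectors $b(p_i(\tau))$ are linearly independent, and
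$$T_Q(\tau)=\sum_{i=1}^Nb(p_i(\tau))\,b(p_i(\tau))^T\otimes Q(\rho(p_i(\tau))).$$
Thus $T_Q(\tau)$ is congruent to the block diagonal matrix with blocks $Q(\rho(p_i(\tau)))$. Consequently,
$$Q\circ\rho\succeq0\text{ on }\theta^{-1}((0,\delta])\iff T_Q\Big(\frac{\delta}{1+s^2}\Big)\succeq0\text{ for all }s\in\mathbb R.$$
After multiplication by the square of a common denominator, independent of $Q$, the right side becomes an LMI representable condition.

Since $\operatorname{cl}\Gamma$ is compact, finitely many of the sets $\theta^{-1}((0,\delta])\subseteq\Gamma$ cover $\Gamma$ up to finitely many points. By continuity, their conditions together are equivalent to $Q\circ\rho\succeq0$ on $\Gamma$. **Q.E.D.**

Next we find the cones of Section 3 as limit sections over general domains.

**Lemma 4.2.** *Let $D$ be a semialgebraic double cone.*

*(i) If $\dim D>k\ge1$, then $\mathcal{FC}_+(\mathbb R^k)\lhd\mathcal C_+(D)$.*

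*(ii) If $D$ is not flat, then $\mathcal{FC}_+(H_1)\lhd\mathcal C_+(D)$.*

*(iii) If $D$ is not split, then $\mathcal{FC}_+(H_2)\lhd\mathcal C_+(D)$.*

**Proof.** Let $X$ be the closed subset of projective space defined by $D$. In an affine chart, quadratic forms become quadratic polynomials. Such a polynomial belongs to $\mathcal C_+(D)$ if it is nonnegative both on the part of $X$ in the chart and outside some bounded set.

For (i), choose a chart and a linear map $\pi$ to $\mathbb R^k$ such that, after a translation, $\pi(X)$ contains a neighbourhood of $0$. Put $(Sh)(x)=h(\pi(x)/\epsilon)$. This map preserves global nonnegativity. For small $\epsilon$, evaluation of $h$ at any given point equals evaluation of $Sh$ at a point of $X$. This proves (i).

We prove (ii) and (iii) together, with $k=1$ and $k=2$ respectively. When $k=1$, the variable $u$ below is omitted.

*Step 1.* We claim that there are a chart with origin in $X$, a linear subspace $L$ of the chart, a linear map $\pi=(u,v)$ to $\mathbb R^k$, and constants $r,c>0$ such that:

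(a) $v(x)\ge-c\,u(x)^2$ for all $x\in X\cap L$ with $\|x\|\le r$;

(b) for every $\xi\in H_k$ there are $x_\epsilon\in X\cap L$ with $x_\epsilon\to0$ and $\pi(x_\epsilon)/\epsilon\to\xi$ as $\epsilon\downarrow0$.

Stratify $X$ into finitely many connected semialgebraic analytic manifolds. The strata that are open in $X$ have dense union. One of them, say $\Sigma$, has dimension $e\ge k$ and a projective span $\Lambda\not\subseteq X$. Otherwise $X$ would be the union of finitely many projective subspaces and a closed semialgebraic set of dimension less than $k$, contrary to the hypothesis.

Suppose first that $\dim\Lambda>e$. Near a point of $\Sigma$, the set $X$ is the graph of an analytic map $g(z_1,\dots,z_e)$. This map is not affine, since the identity theorem would then give $\dim\Lambda=e$. Move to a point where the Hessian of some component is nonzero. After an affine change of coordinates,
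$$g(0)=0,\qquad g'(0)=0,\qquad\frac{\partial^2g_1}{\partial z_k^2}(0)=2.$$
Let $L$ be given by $z_{k+1}=\dots=z_e=0$. Let $v$ be the coordinate that equals $g_1$ on the graph, and let $u=z_1$ if $k=2$. Taylor's formula gives $v\ge z_k^2/2-cu^2$ on $X\cap L$ near $0$, which proves (a). For (b), take $z_k=\sqrt{\epsilon\xi_k}$, and $u=\epsilon\xi_1$ if $k=2$.

Suppose now that $\dim\Lambda=e$, so that $\Sigma$ is open in $\Lambda$. Take a $k$-dimensional projective subspace $L\subseteq\Lambda$ through a point of $\Sigma$ and a point outside $X$. Choose a chart containing both, with coordinates $(u,v)$ on $L$ in which the second point lies vertically below the first. These points have neighbourhoods in $L$ that lie inside and outside $X$, respectively.

By cylindrical decomposition, over a suitable interval of nearby values of $u$, finitely many analytic graphs cut $L$ into bands. Each band is contained in $X$ or disjoint from it. Some band outside $X$ lies immediately below a band inside $X$. Near a point of the separating graph we thus have $X\cap L=\{v\ge\gamma(u)\}$. An affine change makes this point the origin and gives $\gamma(u)=O(u^2)$. Extend $u$ and $v$ linearly to the chart. Then (a) and (b) hold.

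*Step 2.* For a quadratic polynomial $h$ on $\mathbb R^k$, put $\|h\|=\sup_\xi|h(\xi)|/(1+\|\xi\|^2)$. The cone $\mathcal P=\mathcal{FC}_+(H_k)$ is closed and pointed, so some linear functional $\ell$ satisfies $\ell(h)\ge\|h\|$ on $\mathcal P$. Fix $\eta>0$ and define
$$h_\eta(\xi)=h(\xi)+\eta\,\ell(h)(1+\|\xi\|^2).$$

The functions $h/(1+\|\xi\|^2)$ with $\|h\|\le1$ extend to an equicontinuous family on projective $k$-space. For $h\in\mathcal P$ they are nonnegative on the closure of $H_k$, which contains all points at infinity. Hence there is $R>0$ such that, for all $h\in\mathcal P$,
$$h_\eta\ge0\quad\text{on the open set }O=\{\xi\mid\|\xi\|>R\text{ or }\xi_k>-1/R\}.$$
It follows that $h_\eta\ge-(1+R^2)\ell(h)$ everywhere.

Let $0<\epsilon<1/(cR^3)$. By (a), the compact set
$$\{x\in X\mid\|x\|\le r,\ \pi(x)/\epsilon\notin O\}$$
does not meet $L$. Choose $M\ge0$ with $M\operatorname{dist}(x,L)^2\ge1$ on this set. Define the linear map
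$$(Sh)(x)=h_\eta\big(\pi(x)/\epsilon\big)+(1+R^2)\,\ell(h)\Big(\frac{\|x\|^2}{r^2}+M\operatorname{dist}(x,L)^2\Big).$$
For $h\in\mathcal P$, this polynomial is nonnegative on the part of $X$ in the chart and on $\{\|x\|\ge r\}$. Hence $S\mathcal P\subseteq\mathcal C_+(D)$.

For $\xi\in H_k$, property (b) shows that the functionals $h\mapsto(Sh)(x_\epsilon)$ converge to $h\mapsto h_\eta(\xi)$ as $\epsilon\downarrow0$. For small $\eta$ the limit is arbitrarily close to evaluation at $\xi$. These evaluations generate $\mathcal P^*$, so $\mathcal P\lhd\mathcal C_+(D)$. **Q.E.D.**

We can now prove the classification.

**Theorem 4.3.** *Let $D\subseteq\mathbb R^n$ and $\Delta\subseteq\mathbb R^m$ be double cones, each containing infinitely many lines through the origin. Then $\mathcal C_+(D,\Delta)$ is LMI representable if and only if*

1. *both $D$ and $\Delta$ are split,*
2. *at least one of them is flat, and*
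3. *at least one of them is thin.*

**Proof.** Suppose that the three conditions hold. If one set is flat and the other thin, apply Proposition 4.1. Otherwise one set is both flat and thin. Decompose the other into a flat and a thin part, apply Proposition 4.1 to each part, and intersect the two cones.

Conversely, suppose that $\mathcal C_+(D,\Delta)$ is representable. By Lemma 2.1, $D$ and $\Delta$ are semialgebraic, so both have dimension at least two. We use Lemma 4.2 and Proposition 2.4(i), exchanging the factors if necessary.

- If condition 1 fails, then $\mathcal{FC}_+(H_2)\boxtimes\mathcal{FC}_+(\mathbb R)\lhd\mathcal C_+(D,\Delta)$.
- If condition 2 fails, then $\mathcal{FC}_+(H_1)\boxtimes\mathcal{FC}_+(H_1)\lhd\mathcal C_+(D,\Delta)$.
- If condition 3 fails, then $\mathcal{FC}_+(\mathbb R^2)\boxtimes\mathcal{FC}_+(\mathbb R^2)\lhd\mathcal C_+(D,\Delta)$.

By Proposition 2.4(ii), these contradict Theorem 3.3, Theorem 3.4 and Proposition 3.5, respectively. **Q.E.D.**

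We turn to arbitrary conic orders. The next lemma uses an idea from projective convex geometry, due to Benzécri: magnifying a convex set at a point of positive curvature produces a conic.

**Lemma 4.4.** *If a closed convex semialgebraic cone $\mathcal C$ is not polyhedral, then $\mathcal S^2_+\lhd\mathcal C$.*

**Proof.** Intersect $\mathcal C$ with a complement of its lineality space. The resulting cone has a compact base that is not a polytope. By Klee's theorem [11], a compact convex set whose planar sections are all polygons is a polytope. So some section of $\mathcal C$ is the cone over a planar convex body $B$ that is not a polygon. By transitivity, it suffices to treat this cone.

As $B$ is semialgebraic, its boundary contains an analytic arc of positive curvature. In suitable affine coordinates, $B$ agrees near the origin with $\{(t,s)\mid s\ge\psi(t)\}$, where $\psi(t)=t^2+O(t^3)$. Fix $\eta>0$. For large $M$, the ellipse $s(1-Ms)\ge(1+\eta)t^2$ lies in $B$. In homogeneous coordinates $(x_0,t,s)$, the map
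$$S\begin{bmatrix}a&b\\b&c\end{bmatrix}=\Big(a+M\epsilon^2c,\ \frac{\epsilon b}{\sqrt{1+\eta}},\ \epsilon^2c\Big)$$
sends $\mathcal S^2_+$ into the cone over this ellipse.

For $\theta\in\mathbb R$ and small $\epsilon>0$, the tangent to $B$ at $t_0=\epsilon\theta$ gives the nonnegative functional
$$\epsilon^{-2}\big[s-\psi'(t_0)t+(t_0\psi'(t_0)-\psi(t_0))x_0\big].$$
Compose it with $S$, let $\epsilon\downarrow0$, and then let $\eta\downarrow0$. The limit is $c-2\theta b+\theta^2a$. These functionals generate the dual of $\mathcal S^2_+$. **Q.E.D.**

**Theorem 4.5.** *Let $D$ be a double cone that is not split, and let $\mathcal C$ be a closed convex cone. If the homogeneous quadratic mappings with $f(D)\subseteq\mathcal C$ form an LMI representable cone, then $\mathcal C$ is polyhedral.*

*For the unit ball of $\mathbb R^n$ with $n\ge2$, the mappings of degree at most two that send the ball into $\mathcal C$ form an LMI representable cone if and only if $\mathcal C$ is polyhedral.*

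**Proof.** Suppose that $\mathcal C_+(D)\boxtimes\mathcal C$ is representable and that $\mathcal C$ is not polyhedral. Neither factor is a subspace, so $D$ and $\mathcal C$ are semialgebraic by Lemma 2.1. Since $\mathcal S^2_+\cong\mathcal{FC}_+(\mathbb R)$, Lemmas 4.2(iii) and 4.4 and Proposition 2.4 show that $\mathcal{FC}_+(H_2)\boxtimes\mathcal{FC}_+(\mathbb R)$ is representable. This contradicts Theorem 3.3.

The double cone over the ball is a proper subset of $\mathbb R^{n+1}$ with nonempty interior, so it is not split for $n\ge2$. Conversely, if $\mathcal C$ is polyhedral, apply the S-lemma to each of its defining inequalities. **Q.E.D.**

## 5 Applications in Robust Optimization

Let $E\subseteq\mathbb R^n$ be closed. Then $\hat E$ is flat exactly when $E$ is a finite union of affine subspaces. It is thin exactly when $E$ is semialgebraic of dimension at most one, and split exactly when $E$ is a union of two sets of these kinds. Theorem 4.3 therefore gives the following.

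**Corollary 5.1.** *Let $E\subseteq\mathbb R^n$ be closed and infinite.*

*(i) $\mathcal{FC}_+(E,\mathbb R^2)$ is LMI representable if and only if $E$ is the union of finitely many affine subspaces and a semialgebraic set of dimension at most one.*

*(ii) For $m\ge3$, $\mathcal{FC}_+(E,\mathbb R^m)$ is LMI representable if and only if $E$ is semialgebraic of dimension one.*

*(iii) $\mathcal{FC}_+(E,\mathbb R^2_+)$ is LMI representable if and only if $E$ is a finite union of affine subspaces.*

Taking a ball in (i) shows that $\mathcal C_+(\mathbb R^2,\mathrm{SOC}(m))$ is not LMI representable for any $m\ge3$. This settles the question of [12].

We next determine the exact range of the co-centered result [12, Theorem 4.7]. That theorem states that
$$C+\sum_{i,j=1}^nx_ix_jA_{ij}\in\mathcal C_+(\Delta)\quad\text{for all }\|x\|\le1\tag{5}$$
holds if and only if $C\in\mathcal C_+(\Delta)$ and $A+I\otimes C\in\mathcal C_+(\mathbb R^n,\Delta)$.

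**Corollary 5.2.** *Let $n\ge3$ and let $\Delta$ be a double cone. The data satisfying (5) form an LMI representable cone if and only if $\Delta$ is thin. For $\Delta=\mathbb R^2$, representability is lost when the single term $\beta x_1I$ is added to (5), with $\beta\in\mathbb R$ part of the data.*

**Proof.** The cone defined by (5) is linearly isomorphic to $\mathcal C_+(\Delta)\times\mathcal C_+(\mathbb R^n,\Delta)$. The first claim follows from Proposition 4.1, Lemma 2.1 and Theorem 4.3.

For the second, let $E$ be the slice $x_1=1/2$ of the ball, and let $\mathcal P=\mathcal{FC}_+(E,\mathbb R^2)$ in the variables $x_2,\dots,x_n$. This cone is pointed, and it is not representable by Corollary 5.1(i). Choose a linear functional $\ell$ that is positive on $\mathcal P\setminus\{0\}$. Let $\tilde Q$ be the homogeneous quadratic mapping that agrees with $Q$ on $x_1=1/2$, and put
$$SQ=\tilde Q+\ell(Q)\big(\eta+M(x_1-\tfrac12)^2\big)I.$$
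The only linear term of $SQ$ is a multiple of $x_1I$.

Fix $\eta>0$. The ball and the set $\{Q\in\mathcal P\mid\ell(Q)=1\}$ are compact. Hence, for large $M$, we have $SQ\succeq0$ on the ball for all $Q\in\mathcal P$. For $x\in E$, the functional $Q\mapsto y^T(SQ)(x)y$ tends to $Q\mapsto y^TQ(x)y$ as $\eta\downarrow0$. So $\mathcal P$ is a limit section of the enlarged cone, and Proposition 2.4(ii) applies. **Q.E.D.**

Finally, [12, Theorem 3.3] gives an LMI for the robust inequality
$$C+X^TB+B^TX+X^TAX\succeq0\quad\text{for all }X\in\mathbb R^{p\times q}\text{ with }X^TX\preceq I.\tag{6}$$
We can say exactly when this persists under further quadratic uncertainty in the data.

**Corollary 5.3.** *Let $A,B,C$ be general polynomials of degree at most two in a parameter ranging over a closed infinite set $E$. The coefficients for which (6) holds throughout $E$ form an LMI representable cone if and only if $p=q=1$ and $E$ is a finite union of affine subspaces.*

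**Proof.** By [12, Theorem 3.3] and the S-lemma, (6) says that $\xi^TC\xi+2\eta^TB\xi+\eta^TA\eta$ is nonnegative on
$$\Delta=\{(\xi,\eta)\in\mathbb R^q\times\mathbb R^p\mid\|\eta\|\le\|\xi\|\}.$$
The cone in question is therefore $\mathcal C_+(\hat E,\Delta)$. If $p+q\ge3$, then $\Delta$ is not split. If $p=q=1$, then $\Delta$ is thin but not flat. Apply Theorem 4.3. **Q.E.D.**

These negative results concern exact representations. They do not assert that the corresponding membership problems are computationally hard.
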